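# The Sensitivity of Best Approximation by Matrices with Prescribed Signs on Subspaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the real symmetric matrix nearest to a given one among those which are positive semidefinite on $p$ subspaces of $\mathbb R^n$ and negative semidefinite on $q$ others, where $p\ge q\ge1$. When the sign conditions are relaxed by $\varepsilon$, the optimal value changes, for the worst target matrices, by an amount of order $\varepsilon^\gamma$. We show that: (1) if $q=1$, then $\gamma$ is $1$ or $1/2$; (2) if $p=q=2$, then the singularity degree $d$ is given by the Kronecker form of a pencil, and $\gamma=1/(2d)$ whenever $d\ge3$; (3) in all other cases the exponent of every homogeneous linear matrix inequality occurs for some $n$, and $\gamma$ can be exponentially small in $n$.

## 1. INTRODUCTION

Wolkowicz [18, Section 5] considered best approximation by symmetric matrices which are positive semidefinite (psd) on one subspace, negative semidefinite (nsd) on a second, and zero on a third. He also estimated the effect of relaxing these conditions by $\varepsilon$. In this paper we ask how that effect depends on the number of subspaces.

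Suppose that the matrix must be psd on $p$ subspaces of $\mathbb R^n$ and nsd on $q$ subspaces, with $p\ge q\ge1$ and $n\ge4$. For the worst target matrices the optimal value changes by an amount of order $\varepsilon^\gamma$. We find three cases: (1) if $q=1$, the possible exponents are $1$ and $1/2$; (2) if $p=q=2$, they are exactly
$$1,\ \frac12,\ \frac14,\ \frac16,\ \dots,\ \frac1{2\lceil n/2\rceil};$$
(3) otherwise the exponent $2^{1-\lfloor n/4\rfloor}$ occurs, and as $n$ varies, so does the exponent of every homogeneous linear matrix inequality. The general estimate for such problems is Sturm's bound $\gamma\ge2^{-d}$, where $d$ is the number of facial reduction steps [16]. In case (2) we compute $d$ and show that the true exponent is $1/(2d)$ as soon as $d\ge3$.

## 2. PRELIMINARIES

We identify a real symmetric matrix $h$ with its bilinear form $h(u,v)$ and its quadratic form $h(u)=h(u,u)$. Its null space is $\mathcal N(h)$, its Frobenius norm is $\|h\|$, and $h|_{V\times W}$ is the restriction of the bilinear form. We write $h\succeq h'$ if $h-h'$ is psd, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Positive constants, written $c$ or implied, may depend on the fixed data but not on the small parameters $\varepsilon$ and $\delta$.

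**PROBLEM.** Given subspaces $L_1,\dots,L_p,M_1,\dots,M_q$ of $\mathbb R^n$, a symmetric matrix $B$, and $\varepsilon\ge0$, find

$$
(\mathrm P_\varepsilon)\qquad
\begin{cases}
\mu_B(\varepsilon)=\min\ \tfrac12\|A-B\|^2\\
\text{subject to}\quad A(x)\ge-\varepsilon|x|^2\ \text{ on each }L_i,\\
\phantom{\text{subject to}}\quad A(y)\le\varepsilon|y|^2\ \text{ on each }M_j.
\end{cases}
$$

We call the subspaces a *system of type* $(p,q)$. A subspace on which $A$ must vanish is listed once with each sign. Changing the sign of $A$, we may assume $p\ge q$. If $q=0$, the identity matrix is strictly feasible, so we assume $q\ge1$. (For a single subspace see [7].)

On the orthogonal product $U=L_1\times\dots\times L_p\times M_1\times\dots\times M_q$ define
$$g_A(x_1,\dots,x_p,y_1,\dots,y_q)=\sum A(x_i)-\sum A(y_j).$$
The feasible set of $(\mathrm P_\varepsilon)$ is then
$$F_\varepsilon=\{A: g_A\succeq-\varepsilon I\},\qquad F=F_0 .$$

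The rest of this section applies to any linear map $A\mapsto g_A$ from a Euclidean space $X$ to the quadratic forms on a Euclidean space $U$. We denote its range by $\mathcal G$. The *exponent* $\gamma$ is defined by
$$\varepsilon+\max\{\operatorname{dist}(A,F):A\in F_\varepsilon,\ \|A\|\le1\}\asymp\varepsilon^\gamma\qquad(\varepsilon\downarrow0).\tag{2.1}$$
The left side is semialgebraic and tends to $0$, so $\gamma\in(0,1]$ exists (see e.g. [1]). We also set
$$K=\bigcap_{A\in F}\mathcal N(g_A).$$
The minimal cone, in the sense of [18], consists of the psd forms whose null space contains $K$. If $A_0$ is in the relative interior of $F$, then $\mathcal N(g_{A_0})=K$.

**LEMMA 2.1.**

(a) *The exponent depends only on $\mathcal G$. In fact*
$$\varepsilon^\gamma\asymp\varepsilon+\max\{\|h|_{K\times U}\|:h\in\mathcal G,\ \|h\|\le1,\ h\succeq-\varepsilon I\}.$$

(b) *For every $B$ we have $\mu_B(0)-\mu_B(\varepsilon)=O(\varepsilon^\gamma)$. If $\gamma<1$, then $\mu_B(0)-\mu_B(\varepsilon)\asymp\varepsilon^\gamma$ for all $B$ in a nonempty open set.*

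(c) *The program $(\mathrm P_0)$ has a psd Lagrange multiplier for every $B$ if and only if $\gamma=1$.*

*Proof.* (a): Let $X_0=\{A:K\subset\mathcal N(g_A)\}$, and let $\Pi$ be the orthogonal projection on $X_0^\perp$. Then $F\subset X_0$ and $\|\Pi A\|\asymp\|g_A|_{K\times U}\|$. If $A\in X_0\cap F_\eta$, then $A+c\eta A_0\in F$, because $g_{A_0}$ is positive definite on $K^\perp$. Applying this to $A-\Pi A$ gives
$$\|\Pi A\|\le\operatorname{dist}(A,F)\le c(\varepsilon+\|\Pi A\|)\qquad\text{for }A\in F_\varepsilon .$$
Each $h\in\mathcal G$ has a preimage of norm $O(\|h\|)$, and (a) follows.

(b): The minimizer in $(\mathrm P_\varepsilon)$ has norm at most $2\|B\|$. It is therefore within $O(\varepsilon^\gamma)$ of $F$, which gives the upper bound.

Now let $\gamma<1$. For $B_1$ in a basis of $X_0^\perp$, or the negative of a basis vector, consider the maximum of $\langle B_1,A\rangle$ over $A\in F_\varepsilon$, $\|A\|\le1$. These finitely many functions are semialgebraic, so one of them has order $\varepsilon^\gamma$. Let $A_\varepsilon$ be its maximizers. Since $\|\Pi A_\varepsilon\|=O(\varepsilon^\gamma)$, we have $\langle B_1,A_\varepsilon\rangle\ge c\varepsilon^\gamma$ for all $B_1$ in a nonempty open subset of $X_0^\perp$.

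The cone $F$ has interior in $X_0$. Hence, for all $B_0$ in a nonempty open subset of $X_0$, it contains the unit ball of $X_0$ centered at $B_0$. Then
$$B_0+\Pi A_\varepsilon=A_\varepsilon+\bigl(B_0-(A_\varepsilon-\Pi A_\varepsilon)\bigr)\in F_\varepsilon .$$
For $B=B_0+B_1$ we get $\mu_B(0)=\frac12\|B_1\|^2$, while
$$\mu_B(\varepsilon)\le\tfrac12\|B_1-\Pi A_\varepsilon\|^2\le\mu_B(0)-c\varepsilon^\gamma+O(\varepsilon^{2\gamma}).$$

(c): The multipliers are the negatives of the subgradients at $0$ of the convex function $v(h)=\inf\{\frac12\|A-B\|^2:g_A+h\succeq0\}$. A subgradient exists exactly when no directional derivative at $0$ is $-\infty$ [14, Theorem 23.3]. Since $v(\varepsilon I)=\mu_B(\varepsilon)$ and $v(h)\ge\mu_B(\|h\|)$, this happens exactly when $\mu_B(0)-\mu_B(\varepsilon)=O(\varepsilon)$. Now apply (b). ∎

We use facial reduction [2] in the following form. Set $K_0=\{0\}$. A finite family $(u_a)$ in $U$ is *null modulo* $K_j$ if
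$$\sum_a h(u_a)=0\qquad\text{for all }h\in\mathcal G\text{ with }K_j\subset\mathcal N(h).$$
Let $K_{j+1}$ be the span of all such families. Then $K_j\subset K_{j+1}\subset K$. If $K_j\ne K$, no form in $\mathcal G$ induces a positive definite form on $U/K_j$, and the separation theorem gives $K_{j+1}\ne K_j$. Each step makes the largest possible reduction, and the least $d$ with $K_d=K$ is the *singularity degree*. If $d=0$, then $\gamma=1$.

Sturm [16, Theorem 3.3] proved that
$$\gamma\ge2^{-d},\tag{2.2}$$
and showed that this cannot be improved for general $\mathcal G$. Later work studies the numerical effects of $d$ [12, 15], makes the constants explicit [10], and bounds $d$ for structured problems [8, 17]. For four subspaces we will have to change the dependence on $d$ itself. We need two lemmas, the first of which is an averaging argument.

**LEMMA 2.2.** *Let $P_i$ be the projections of a direct sum decomposition of $U$, and put $(\pi h)(u)=\sum h(P_iu)$. If $\mathcal H$ is a space of forms with $\pi\mathcal H\subset\mathcal H$, then $\mathcal H$ and $\pi\mathcal H$ have the same subspaces $K_j$, and these are invariant under every $P_i$.*

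*Proof.* Assume this for $j$. A family which is null modulo $K_j$ for $\mathcal H$ is also null for $\pi\mathcal H$. If $(u_a)$ is null for $\pi\mathcal H$, then $(P_iu_a)_{i,a}$ is null for $\mathcal H$, since $K_j\subset\mathcal N(h)$ implies $K_j\subset\mathcal N(\pi h)$. This proves both assertions for $j+1$. ∎

Write $Q_j(u)=\operatorname{dist}(u,K_j)^2$. For $d\ge1$ consider the following conditions.

(A) Uniformly for $h\in\mathcal G$ with $\|h\|\le1$ and $h\succeq-\varepsilon I$,
$$\|h|_{K_j\times K_j}\|=O(\varepsilon^{1/j}),\qquad j=1,\dots,d.$$

(B) There is a bounded family $h_\delta\in\mathcal G$, $0<\delta\le1$, with
$$h_\delta\succeq\delta^2Q_{d-1}+Q_d-c\,\delta^{2d}I.$$

(C) There is an $f\in\mathcal G$ with
$$f|_{K_{d-1}\times U}=0,\qquad f|_{K\times K}=0,\qquad f|_{K\times U}\ne0.$$

**LEMMA 2.3.** *Suppose that* (A) *and* (B) *hold, as they always do when $d=1$. If* (C) *holds, then $\gamma=1/(2d)$. If* (C) *fails and $d\le2$, then $\gamma=1/d$.*

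*Proof.* First let $d=1$. One null family $(u_a)$ spans $K$, and $\sum(h+\varepsilon I)(u_a)=O(\varepsilon)$ gives (A). A fixed multiple of $g_{A_0}$ gives (B).

In general, (A) and the Cauchy–Schwarz inequality for $h+\varepsilon I$ give
$$\|h|_{K_j\times U}\|=O(\varepsilon^{1/(2j)}).\tag{2.3}$$
Thus $\gamma\ge1/(2d)$ by Lemma 2.1(a).

Let $f$ satisfy (C), with $\|f\|=1$. If $v$ and $w$ are the orthogonal projections of $u$ on $K\cap K_{d-1}^\perp$ and $K^\perp$, then $f(u)=f(2v+w,w)$. Hence
$$\delta|f(u)|\le2\delta\sqrt{Q_{d-1}(u)Q_d(u)}\le\delta^2Q_{d-1}(u)+Q_d(u).$$
So both forms $h_\delta\pm\delta f$ are $\succeq-c\delta^{2d}I$. One of them has norm at least $\delta\|f|_{K\times U}\|$ on $K\times U$, and therefore $\gamma\le1/(2d)$.

If (C) fails, then on $\mathcal G$ the restriction $h|_{K\times U}$ is a linear function of $h|_{K_{d-1}\times U}$ and $h|_{K\times K}$. By (A) and (2.3), it is $O(\varepsilon)$ when $d=1$ and $O(\varepsilon^{1/2})$ when $d=2$. In the latter case $h_\delta(v)\ge\delta^2-c\delta^4$ for a unit vector $v\in K\cap K_1^\perp$, so $\gamma=1/2$. ∎

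For $d=1$, condition (C) is a version of Pataki's criterion for a badly behaved semidefinite system [11].

## 3. TWO CASES WITH AT MOST ONE REDUCTION STEP

Suppose that $z\in L_i\cap M_j$. The two vectors of $U$ obtained by placing $z$ in the factor $L_i$ and in the factor $M_j$ form a null family, so both lie in $K_1$. In this section such pairs account for all of $K$.

**THEOREM 3.1.** *Let $q=1$, and put $N_i=L_i\cap M_1$ and $N=\sum N_i$. Then $d\le1$ and $K=N_1\times\dots\times N_p\times N$. If each $N_i$ is $\{0\}$ or $L_i$, and $N$ is $\{0\}$ or $M_1$, then $\gamma=1$. Otherwise $\gamma=1/2$.*

*Proof.* The stated product lies in $K_1$. For large $c$, the form
$$c\operatorname{dist}(z,M_1)^2-\operatorname{dist}(z,N)^2$$
is psd on $L_i$ with null space $N_i$, and nsd on $M_1$ with null space $N$. So the product equals $K$.

The forms $g_A$ are block diagonal. If each factor of $K$ is zero or a whole factor of $U$, then either $d=0$ or (C) fails, and $\gamma=1$.

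Otherwise, one of the subspaces contains a vector $z\neq0$ in the corresponding factor of $K$ and a vector $w$ outside that factor. Note that $z\in N$ and $w\notin N$. Choose linear forms $\phi,\psi$ with $\phi(N)=0$ and $\phi(w)=\psi(z)=1$. Then $A=\phi\psi$ vanishes on $N$, while $A(z,w)=1/2$. Thus $g_A$ satisfies (C), and Lemma 2.3 applies. ∎

The problem of [18] is a special system of type $(2,2)$, and it can be treated in the same way.

**THEOREM 3.2.** *Require $A$ to be psd on $L$, nsd on $M$, and zero on $L_0$. Put*
$$N=L\cap M+L\cap L_0,\qquad N'=L\cap M+M\cap L_0 .$$
*Then $d\le1$. If $N$ is $\{0\}$ or $L$, and $N'$ is $\{0\}$ or $M$, then $\gamma=1$. Otherwise $\gamma=1/2$.*

*Proof.* Here $U=L\times L_0\times M\times L_0$, and $N\times L_0\times N'\times L_0\subset K_1$. The quotient map $L\to L/N$ has linear extensions $P,P'$ to $\mathbb R^n$ with $P(M)=0$ and $P'(L_0)=0$. For any inner product on $L/N$, the form $\langle Pz,P'z\rangle$ vanishes on $M$ and $L_0$, and is psd on $L$ with null space $N$. The same construction, with the opposite sign, applies to $M$. Hence the product above is $K$.

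Let $V=L\cap M+L_0$. This space contains every factor of $K$, and the modular law gives $L\cap V=N$ and $M\cap V=N'$. We conclude as in Theorem 3.1, with $\phi$ chosen to vanish on $V$. ∎

**REMARK 3.1.** The multipliers and the linear sensitivity estimate of [18, Section 5] therefore need a hypothesis. The reduction made there replaces $L$ and $M$ by complements of $N$ and $N'$, and this loses the conditions $A|_{N\times L}=0$ and $A|_{N'\times M}=0$. For example, take $L=\mathbb R^2$, let $M$ be the first coordinate axis, and let $L_0=\{0\}$. With
$$B=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad \begin{pmatrix}\varepsilon&\sqrt\varepsilon\\ \sqrt\varepsilon&1\end{pmatrix}\in F_\varepsilon,$$
we get $\mu_B(0)=1$ and $\mu_B(\varepsilon)\le(1-\sqrt\varepsilon)^2+\varepsilon^2/2$.

## 4. TWO SUBSPACES OF EACH SIGN

We now let $p=q=2$. Write $u=(x,y)\in U$, where $x=(x_1,x_2)$ and $y=(y_1,y_2)$ lie in $\mathbb R^{2n}$, and put $J(a,b)=(-b,a)$. We define a pencil of maps from $U$ to $\mathbb R^{2n}$ by
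$$Du=x-y,\qquad Eu=J(x+y),\qquad T(t)=D+tE,\qquad T(\infty)=E.\tag{4.1}$$

The real Kronecker form (see [5, Chapter XII] or [4, Theorem 2.12]) gives decompositions $U=\bigoplus U^b$ and $\mathbb R^{2n}=\bigoplus W^b$ such that $D$ and $E$ map $U^b$ into $W^b$. Each block is of one of three kinds.

(i) *A right singular block.* There is a basis $u_0,\dots,u_k$ of $U^b$ for which $u(t)=\sum t^iu_i$ satisfies $T(t)u(t)=0$ identically.

(ii) *A left singular block, or a block with nonreal eigenvalues.* Here $T(\lambda)$ is injective on $U^b$ for every $\lambda\in\mathbb R\cup\{\infty\}$.

(iii) *A Jordan block of size $k$ with eigenvalue $\lambda\in\mathbb R\cup\{\infty\}$.* Here $T(t):U^b\to W^b$ is invertible for $t\ne\lambda$. Put
$$D'=T(\lambda),\qquad E'=T(-1/\lambda),\qquad N=(E')^{-1}D'\ \text{ on }U^b.$$
There is a basis $u_0,\dots,u_{k-1}$ with $Nu_0=0$ and $Nu_i=u_{i-1}$.

Let $m$ be the largest size of a block (iii). If there is no such block, let $m=1$ when a block (i) is present, and $m=0$ otherwise.

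**THEOREM 4.1.** *Consider a system of type $(2,2)$. Then:*

(a) *For $j\ge1$, the space $K_j$ is spanned by the blocks* (i) *and by the vectors $u_i$ with $i<\min(j,\lceil k/2\rceil)$ in each block* (iii) *of size $k$. In particular,*
$$d=\lceil m/2\rceil .$$

(b) *If $m=0$, then $\gamma=1$. If $1\le m\le3$, then $\gamma=1/(2d)$ when* (C) *holds, and $\gamma=1/d$ when it fails.*

(c) *If $m\ge4$, and in particular if $d\ge3$, then*
$$\gamma=\frac1{2d}.$$

*Proof.* (a): Let $\mathcal H$ be the space of forms
$$h(u)=\Omega(Du,Eu),\qquad\Omega\text{ a skew-symmetric bilinear form on }\mathbb R^{2n}.$$
Put $A(z)=\Omega((z,0),(0,z))$. On the four factors of $U$, the form $h$ equals $A(x_1)$, $A(x_2)$, $-A(y_1)$ and $-A(y_2)$. Thus $\pi h=g_A$, where $\pi$ is the map of Lemma 2.2 for these four factors. Conversely, given $A$, the choice $\Omega((a,b),(a',b'))=A(a,b')-A(b,a')$ yields $h=g_A$. Therefore
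$$\mathcal G=\pi\mathcal H\subset\mathcal H.\tag{4.2}$$
By Lemma 2.2, $\mathcal G$ and $\mathcal H$ have the same $K_j$, and each $K_j$ is a product of subspaces of the four factors.

Let $\mathcal H^b$ be the space defined like $\mathcal H$ from the block $b$ alone. We extend forms on $U^b$ to $U$ by projecting along the other blocks. The map of Lemma 2.2 for the Kronecker decomposition sends $\mathcal H$ onto $\bigoplus\mathcal H^b\subset\mathcal H$. So the $K_j$ can be computed one block at a time.

In a block (i) we have $h(u(t))=\Omega(-tEu(t),Eu(t))=0$. Thus $u(0),\dots,u(k)$ is a null family which spans $U^b$.

In a block (ii), suppose that a nonzero family is null modulo $\{0\}$. In coordinates, write $\sum u_au_a^{t}=GG^{t}$ with $G$ of full column rank. The null condition says that $(DG)(EG)^t$ is symmetric. Since $EG$ has full column rank, it follows that $DG=EGS$ with $S$ symmetric. If $Sv=-\lambda v$ with $\lambda$ real and $v\ne0$, then $T(\lambda)Gv=0$, a contradiction. These blocks contribute nothing to any $K_j$.

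In a block (iii), $\Omega(D'u,E'u)$ is a fixed nonzero multiple of $\Omega(Du,Eu)$. So $\mathcal H^b$ consists of the forms $\omega(Nu,u)$ with $\omega$ skew-symmetric. Let $\xi_0,\dots,\xi_{k-1}$ be the dual basis, and put $\xi_i=0$ for $i\ge k$. Then $\xi_iN=\xi_{i+1}$, and $\mathcal H^b$ is spanned by the forms $\xi_{i+1}\xi_l-\xi_i\xi_{l+1}$. Modulo these forms, $\xi_i\xi_l\equiv\xi_0\xi_{i+l}$. With $u(t)=\sum_{i<k}t^iu_i$, it follows that
$$\mathcal H^b=\{h:\ t^k\text{ divides }h(u(t))\}.\tag{4.3}$$

Put $r=\lceil k/2\rceil$, and assume that $K_j\cap U^b$ is spanned by $u_0,\dots,u_{j-1}$, where $j\le r$. If $h\in\mathcal H^b$ has these vectors in its null space, the coefficient of $t^{2j}$ in $h(u(t))$ is $h(u_j)$. For $j<r$ we have $2j<k$, so $u_j\in K_{j+1}$.

On the other hand, $\xi_r^2$ and the forms $\xi_i^2-\xi_{i-1}\xi_{i+1}$, $i>j$, belong to $\mathcal H^b$ and have $K_j$ in their null spaces. So $\xi_r$ vanishes on every family which is null modulo $K_j$. By descending induction on $i$, so does each $\xi_i$ with $i>j$. This proves (a).

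(b): The case $m=0$ is clear. We prove (A) and (B) for every $d\ge2$; then (b) follows from Lemma 2.3.

Let $h\in\mathcal G$ satisfy $\|h\|\le1$ and $\tilde h=h+\varepsilon I\succeq0$. Since $\tilde h^{1/2}$ is a seminorm, it suffices for (A) to bound $\tilde h$ on vectors which span $K_j$. In a block (i), $\tilde h(u(t))=O(\varepsilon)$ for $t=0,\dots,k$.

In a block (iii), the polynomial $h(u(t))+h(u(-t))$ has bounded coefficients, is even, and is divisible by $t^k$. It is therefore divisible by $t^{2r}$. For bounded $t$ we obtain
$$\tilde h(u(t))\le\tilde h(u(t))+\tilde h(u(-t))=O(\varepsilon+t^{2r}).$$
Take $\delta=\varepsilon^{1/(2r)}$. By interpolation, $\delta^iu_i$ is a linear combination of $u(\delta),u(2\delta),\dots,u(k\delta)$ with coefficients independent of $\delta$. Hence
$$\tilde h(u_i)=O(\varepsilon\delta^{-2i})=O(\varepsilon^{1-i/r}).\tag{4.4}$$
If $i<\min(j,r)$, then $1-i/r\ge1/(i+1)\ge1/j$. This proves (A).

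For (B), note that $1-t^{2d-2}+t^{2d}$ is nonnegative on $\mathbb R$. It therefore equals $(\sum a_it^i)^2+(\sum b_it^i)^2$ for two real polynomials of degree at most $d$. In each block (iii) with $r=d$ we have $k\ge d+1$, and we put
$$h^b_\delta=\Bigl(\sum a_i\delta^{d-i}\xi_i\Bigr)^2+\Bigl(\sum b_i\delta^{d-i}\xi_i\Bigr)^2+\delta^2\xi_{d-1}^2-\delta^{2d}\xi_0^2 .$$
Then $h^b_\delta(u(t))=t^{2d}$, so $h_\delta^b\in\mathcal H^b$ by (4.3). Summing over these blocks gives
$$2g_{A_0}+\sum_b h^b_\delta\ \succeq\ g_{A_0}+\delta^2\Bigl(g_{A_0}+\sum_b\xi_{d-1}^2\Bigr)-c\,\delta^{2d}I .$$
The psd form $g_{A_0}$ has null space $K_d$. By (a), the psd form in parentheses has null space $K_{d-1}$. So a constant multiple of the left side satisfies the inequality in (B). Finally we apply $\pi$. It maps $\mathcal H$ into $\mathcal G$, preserves the order $\succeq$, and fixes the block diagonal forms $I$, $Q_{d-1}$ and $Q_d$. This proves (B).

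(c): It remains to verify (C). Choose a block (iii) of size $m$, with eigenvalue $\lambda$. Since $m\ge4$, we have $d+1\le m-1$. The form
$$h=\xi_{d-1}\xi_{d+1}$$
lies in $\mathcal H$ by (4.3), because $2d\ge m$. It vanishes on $K_{d-1}\times U$ and on $K\times K$, and hence so does $f=\pi h\in\mathcal G$. We show that the block can be chosen so that $f(u_{d-1},u_{d+1})\ne0$.

Put $\Sigma(a,b)=(a,-b)$, and define involutions of $U$ by
$$\sigma(x,y)=(\Sigma x,\Sigma y),\qquad\tau(x,y)=(x,-y).$$
Then $\pi h$ is the average of $h\circ\rho$ over the group $\Gamma=\{1,\sigma,\tau,\sigma\tau\}$. Moreover,
$$D\sigma=\Sigma D,\qquad E\sigma=-\Sigma E,\qquad D\tau=-JE,\qquad E\tau=JD.\tag{4.5}$$
Accordingly, we let $\Gamma$ act on $\mathbb R\cup\{\infty\}$ by $\sigma\lambda=-\lambda$ and $\tau\lambda=-1/\lambda$.

Let $Z$ be the sum of the blocks (i), and let $Z_\lambda$ be the sum of $Z$ and the blocks (iii) with eigenvalue $\lambda$. Checking each kind of block shows that $Z_\lambda$ is the limit of the sequence (cf. [19])
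$$V_0=\{0\},\qquad V_{j+1}=\{u:T(\lambda)u\in DV_j+EV_j\}.$$
Thus (4.5) gives $\rho Z_\lambda=Z_{\rho\lambda}$, and $Z=\bigcap_\lambda Z_\lambda$ is invariant under $\Gamma$. If $\rho\lambda\ne\lambda$, then $h\circ\rho$ vanishes on $Z_\lambda$. Consequently, if $\lambda\notin\{0,\infty,1,-1\}$, then $f=h/4$ on $Z_\lambda$, and we are done.

In the remaining cases exactly one $\rho\ne1$ fixes $\lambda$. It is $\sigma$ for $\lambda=0,\infty$ and $\sigma\tau$ for $\lambda=\pm1$. By (4.5),
$$D'\rho=SD',\qquad E'\rho=-SE',$$
where $S=\Sigma,\,-\Sigma,\,-\Sigma J,\,\Sigma J$ for $\lambda=0,\infty,1,-1$ respectively.

Identify $Z_\lambda/Z$ with the sum of the Jordan blocks at $\lambda$. On this quotient, $N(u+Z)=v+Z$ if and only if $D'u-E'v\in DZ+EZ$. Since $S$ preserves $DZ+EZ$, we get $N\rho=-\rho N$ there.

The dual of $Z_\lambda/Z$ is spanned by eigenvectors of the involution $\rho$. So one such eigenvector $\phi$ satisfies $\phi N^{m-1}\ne0$. Since $N^m=0$, the chain $\phi,\phi N,\dots,\phi N^{m-1}$ extends to a Jordan basis of the dual space. We may therefore choose the Jordan blocks at $\lambda$ so that $\xi_i=\phi N^i$ in one of them. On $Z_\lambda$, the involution $\rho$ then multiplies $\xi_{d-1}$ and $\xi_{d+1}$ by the same sign. Hence $f=h/2$ on $Z_\lambda$, and (C) holds. ∎

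The argument for the blocks (ii) is the one used by Rantzer [13] for the Kalman–Yakubovich–Popov lemma. Halves of Jordan chains are familiar from the semidefinite Lyapunov inequality [3] and from Riccati equations [9]. The identity (4.2) brings these ideas to bear on four arbitrary subspaces. The gain over (2.2) comes from (4.4), which estimates a whole chain at once and so avoids taking a square root at each reduction step.

**COROLLARY 4.1.** *Let $n\ge4$. The largest singularity degree of a system of type $(2,2)$ in $\mathbb R^n$ is $\lceil n/2\rceil$. The exponents which occur are exactly $1$ and $1/(2j)$, $j=1,\dots,\lceil n/2\rceil$.*

*Proof.* By (4.5) and the uniqueness of the Kronecker form, the Jordan blocks at $\lambda$ and at $-1/\lambda\ne\lambda$ have the same sizes. The pencil has $2n$ rows, so $m\le n$. By Theorem 4.1, no other exponents occur.

The exponents $1$ and $1/2$ occur by Theorem 3.2. For the others it suffices to attain $m=n$ for every $n\ge4$, since enlarging the ambient space does not change $\mathcal G$. Let $e_0,\dots,e_{n-1}$ be a basis of $\mathbb R^n$, and put $e_{-1}=0$. With $0\le j<n$, set
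$$
\begin{aligned}
L_1&=\operatorname{span}\{e_j+e_{j-1}:j\text{ even}\},&
L_2&=\operatorname{span}\{e_j-e_{j-1}:j\text{ odd}\},\\
M_1&=\operatorname{span}\{e_j-e_{j-1}:j\text{ even}\},&
M_2&=\operatorname{span}\{e_j+e_{j-1}:j\text{ odd}\}.
\end{aligned}
$$
Then $L_1\cap L_2=M_1\cap M_2=\{0\}$. After complexification, $T(\mathrm i)u=0$ implies $x_1=\mathrm ix_2$ and $y_1=-\mathrm iy_2$, so $u=0$. Thus there is no block (i).

Let $a=\sum_{j\text{ even}}t^je_j$ and $b=\sum_{j\text{ odd}}t^je_j$. Deleting the term of degree $n$ from
$$(a+tb,\ b-ta,\ a-tb,\ b+ta)$$
gives a polynomial $u(t)$ with values in $U$. It satisfies $u(0)\ne0$ and $T(t)u(t)\equiv0\pmod{t^n}$. Hence there is a Jordan block of size at least $n$ at $\lambda=0$. ∎

**REMARK 4.1.** Suppose that $\mathbb R^n=L_1\oplus L_2=M_1\oplus M_2$. Let $R_L$ be the involution which is $1$ on $L_1$ and $-1$ on $L_2$, and define $R_M$ likewise. Then $m$ is the largest size of a Jordan block of $R_MR_L$ with an eigenvalue on the unit circle, or $0$ if there is none. Indeed, in the complex coordinates $z=x_1+\mathrm ix_2$ and $w=y_1+\mathrm iy_2$, the pencil becomes
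$$\bigl((1+\mathrm it)z-(1-\mathrm it)w,\ \ (1-\mathrm it)R_Lz-(1+\mathrm it)R_Mw\bigr).$$
Eliminating $w$ leaves $R_MR_L-\left(\frac{1+\mathrm it}{1-\mathrm it}\right)^2I$. The scalar function here maps $\mathbb R\cup\{\infty\}$ onto the unit circle without critical points.

## 5. FIVE SUBSPACES

We now show that one more subspace removes all restrictions on the exponent. We use the following consequence of (2.1). If $X'\subset X$ is a subspace and
$$\operatorname{dist}(A,X')=O(\varepsilon)\qquad\text{uniformly for }A\in F_\varepsilon,\tag{5.1}$$
then restricting $g$ to $X'$ changes neither $F$ nor $\gamma$. This holds because the orthogonal projection on $X'$ moves each point of $F_\varepsilon$ by $O(\varepsilon)$, and so maps $F_\varepsilon$ into $F_{c\varepsilon}$.

We say that a system of subspaces *realizes* a space $\mathcal L$ of quadratic forms if it has the same exponent as $\mathcal L$, and its feasible cone is linearly isomorphic to the cone of psd forms in $\mathcal L$.

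**LEMMA 5.1.** *Let $f_1,\dots,f_s$ be linearly independent quadratic forms on $\mathbb R^k$, each a sum of two products of real linear forms. Then their span is realized by a system of type $(3,2)$ in $\mathbb R^{4s}$.*

*Proof.* Write the points of $\mathbb R^{4s}$ as $(v,w)$ with $v,w\in\mathbb R^{2s}$. Let $\Theta=\operatorname{diag}(1,1,2,2,\dots,s,s)$, and put
$$L_1=\{(v,0)\},\qquad L_2=\{(0,v)\},\qquad M_1=\{(v,v)\},\qquad M_2=\{(v,-\Theta v)\}.$$
The restrictions of $A=\begin{pmatrix}A_1&C\\C^t&A_2\end{pmatrix}$ to these subspaces have the matrices $A_1$, $A_2$,
$$G_1=A_1+C+C^t+A_2,\qquad G_2=A_1-C\Theta-\Theta C^t+\Theta A_2\Theta .$$
They satisfy
$$\operatorname{tr}\,(I+\Theta)A_1+\operatorname{tr}\,(\Theta+\Theta^2)A_2-\operatorname{tr}\Theta G_1-\operatorname{tr}G_2=0 .$$
If $A\in F_\varepsilon$, then $A_1$, $A_2$, $-G_1$ and $-G_2$ are all $\succeq-c\varepsilon I$. The weights in the trace identity are positive definite, so all four matrices are $O(\varepsilon)$.

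Thus (5.1) holds for the subspace $X'$ on which the four matrices vanish. On $X'$ the matrix $C$ is skew-symmetric and commutes with $\Theta$. So $X'$ consists of the quadratic forms
$$A_z=\sum_{j=1}^s z_j\,(v_{2j-1}w_{2j}-v_{2j}w_{2j-1}),\qquad z\in\mathbb R^s.$$

Write $f_j=a_jb_j-a_j'b_j'$ with linear forms $a_j,b_j,a_j',b_j'$. Define $\iota:\mathbb R^k\to\mathbb R^{4s}$ by
$$v_{2j-1}=a_j,\qquad w_{2j}=b_j,\qquad v_{2j}=a_j',\qquad w_{2j-1}=b_j',$$
and let $L_3$ be its range. Then $A_z\circ\iota=\sum z_jf_j$. Hence each of the conditions $A_z\in F_\varepsilon$ and $\sum z_jf_j\succeq-\varepsilon I$ implies the other with $c\varepsilon$ in place of $\varepsilon$. ∎

**THEOREM 5.1.** *Let $p\ge3$ and $q\ge2$. Then:*

(a) *Every space $\mathcal L$ of quadratic forms on $\mathbb R^k$ is realized by a system of type $(p,q)$ in some $\mathbb R^n$.*

(b) *For every $n\ge4$ there is a system of type $(p,q)$ in $\mathbb R^n$ with $\gamma=2^{1-\lfloor n/4\rfloor}$.*

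*Proof.* By adding zero subspaces, we may assume that $(p,q)=(3,2)$.

(a): Every quadratic form on $\mathbb R^k$ is an affine combination of $0$ and the monomials. So there is a finite list $\Lambda$ of distinct forms with the following properties. It begins with $0$ and the monomials. It contains a basis of $\mathcal L$. Each later member can be written as $f=\alpha f'+(1-\alpha)f''$, with $\alpha$ real and $f',f''$ earlier members.

Introduce a new variable $\eta_f$ for each $f\in\Lambda$, and let $\mathcal L'$ be the span of the forms
$$
\begin{array}{ll}
f+(\eta_f^2-\eta_0^2), & f\text{ a monomial},\\[2pt]
\alpha(\eta_f^2-\eta_{f'}^2)+(1-\alpha)(\eta_f^2-\eta_{f''}^2), & f=\alpha f'+(1-\alpha)f''\text{ a later member},\\[2pt]
\eta_f^2-\eta_0^2, & f\text{ in the basis of }\mathcal L .
\end{array}\tag{5.2}
$$
Each of these is a sum of at most two products of linear forms. By Lemma 5.1, $\mathcal L'$ is realized by a system of type $(3,2)$.

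Induction along $\Lambda$ shows that $f+\eta_f^2-\eta_0^2\in\mathcal L'$ for every $f\in\Lambda$. The last line of (5.2) then gives $\mathcal L\subset\mathcal L'$.

Every form in (5.2), and hence every form in $\mathcal L'$, can be written as $h+\sum w_f\eta_f^2$, where $h$ is a form on $\mathbb R^k$ and
$$\sum w_f=0,\qquad h-\sum w_ff\in\mathcal L .$$
If such a form is $\succeq-\varepsilon I$, then every $w_f\ge-\varepsilon$. Since their sum is zero, every $w_f$ is $O(\varepsilon)$, and the form is within $O(\varepsilon)$ of $\mathcal L$. By (5.1), $\mathcal L$ and $\mathcal L'$ have the same psd elements and the same exponent.

(b): We apply Lemma 5.1 to Sturm's example [16, Example 2]. Let $s=\lfloor n/4\rfloor$; the case $s=1$ is trivial. In the variables $\xi_0,\dots,\xi_{s-1},\zeta$, consider the $s$-dimensional space of forms
$$h=z_0\zeta^2+\sum_{j=1}^{s-1}z_j(\xi_j^2-2\xi_{j-1}\zeta).$$
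If $z$ is bounded and $h\succeq-\varepsilon I$, then $z_0\ge-\varepsilon$, and the $2\times2$ principal minors give
$$z_1^2\le c\varepsilon,\qquad z_{j+1}^2\le c(z_j+\varepsilon)\quad(1\le j\le s-2).$$
So the psd forms are the nonnegative multiples of $\zeta^2$, and $\gamma\ge2^{1-s}$. For $z_0=s-1$ and $z_j=\varepsilon^{2^{-j}}$, $j\ge1$, we have
$$h+\varepsilon\xi_0^2=\sum_{j=1}^{s-1}(z_j\xi_{j-1}-\zeta)^2+z_{s-1}\xi_{s-1}^2\succeq0 .$$
Hence $\gamma=2^{1-s}$. Lemma 5.1 realizes this space in $\mathbb R^{4s}\subset\mathbb R^n$. ∎

## 6. CONCLUDING REMARKS

Let $\kappa_{p,q}(n)$ be the supremum of $1/\gamma$ over the systems of type $(p,q)$ in $\mathbb R^n$. For $p\ge q\ge1$ and $n\ge4$ we have shown that
$$
\begin{array}{ll}
\kappa_{p,q}(n)=2 & \text{if } q=1,\\[3pt]
\kappa_{p,q}(n)=2\lceil n/2\rceil & \text{if } p=q=2,\\[3pt]
2^{\lfloor n/4\rfloor-1}\le\kappa_{p,q}(n)\le2^{(p+q)n} & \text{otherwise.}
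\end{array}
$$
The last upper bound is (2.2), together with $d\le\dim U$. This division into bounded, linear and exponential growth resembles the division of subspace classification problems into finite, tame and wild ones, where four subspaces are also the borderline case [6]. Our proofs use only the Kronecker form and not that classification.

Three questions are not settled here. We have not found the exact exponential rate in the third case. We have counted a vanishing condition as two sign conditions, and counting it as a third kind would give a finer classification. Finally, our exponents describe the optimal value and the distance to the feasible cone; we have not determined the exact rate at which the minimizer of $(\mathrm P_\varepsilon)$ converges.
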